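\documentclass[leqno]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\LF}{L^{2}_{\mathbb{F}}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{A short proof of the maximum principle for a quasilinear SPDE with
additive noise and dynamical boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

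\begin{abstract}
Bonaccorsi and Z\u{a}linescu proved a maximum principle for the boundary
control of a quasilinear diffusion equation with additive noise, whose $C^1$
coefficients are Lipschitz and strongly monotone in the state. We give a short
proof of their theorem under the same hypotheses. The state equation is never
linearized: we expand the cost by means of the Hamiltonian and apply the
expansion to a spike variation. The argument shows that an optimal control
minimizes the Hamiltonian pointwise, which implies their variational inequality.
Their sufficient condition, for convex Hamiltonian and terminal cost, follows
from the same computation.\newline
\textbf{Keywords:} maximum principle, boundary control, quasilinear SPDE,
increment formula\newline

\textit{MSC 2020}: 93E20, 49K45, 60H15
\end{abstract}

\section{Introduction}

Let $T>0$, and let $\cO\subseteq\R^n$ be a bounded smooth domain with boundary
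$\Gamma$ and outer normal $\nu$. We are concerned with the system
\begin{equation}\label{state0}
\left\{
\begin{array}{ll}
dy=\operatorname{div}\ba(x,\nabla y)\,dt+b\,dw
   & \text{in }(0,T)\times\cO,\\[2pt]
dy=-[\ba(\xi,\nabla y)\cdot\nu+\gamma(\xi,y,u)]\,dt+\tilde b\,d\tilde w
   & \text{on }(0,T)\times\Gamma,
\end{array}
\right.
\end{equation}
started from a given state and driven by independent cylindrical Wiener
processes $w$ on $L^2(\cO)$ and $\tilde w$ on $L^2(\Gamma)$. The boundary
control $u$ takes values in a closed convex set $U\subseteq\R^m$ and has cost
\begin{align}
J(u):={}&\E\int_0^T\Big[\int_\cO\ell(x,y)\,dx
   +\int_\Gamma\bar\ell(\xi,y,u)\,d\xi\Big]dt\label{cost0}\\
&+\E\Big[\int_\cO\psi(x,y(T))\,dx+\int_\Gamma\bar\psi(\xi,y(T))\,d\xi\Big].
\notag
\end{align}

Maximum principles for SPDEs go back to Bensoussan \cite{Ben83}; see Guatteri
\cite{Gua11} for noise and control on the boundary, and Fuhrman and Orrieri
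\cite{FuhOrr16} for dissipative semilinear equations. Problem
\eqref{state0}--\eqref{cost0}, whose principal part is nonlinear, was treated by
Bonaccorsi and Z\u{a}linescu \cite{BonZal18}. They assume that the coefficients
are $C^1$, that $\ba$ and $\gamma$ are Lipschitz and strongly monotone in the
state, and that $b$ and $\tilde b$ are Hilbert--Schmidt, together with the
growth bounds listed in section 2. Their main result
\cite[Theorem 3.3]{BonZal18} is that an optimal control satisfies the
variational inequality \eqref{local} below.

Most of their proof is spent on differentiating the state with respect to the
control. They extract a weak limit of difference quotients, estimate three error
terms against smooth test functions, and identify the limit as the unique
solution of a variational equation. That solution is then eliminated by duality.
The closest later work known to us is by Ciotir, Forcadel, Visconti and Zidani
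\cite{CFVZ25}, who obtain local and global maximum principles for abstract
monotone equations, with multiplicative noise allowed. They too introduce
linearized equations and prove that these approximate the perturbed state
\cite[Propositions 3.3 and 3.4]{CFVZ25}. They require the derivative of the
drift in the control to be bounded, which the hypotheses of \cite{BonZal18} do
not imply.

Our purpose is to remove this stage of the proof altogether. We pair the
difference of two states with the adjoint process $P$ \emph{before} expanding
anything. The diffusion coefficient then enters only through the real-valued
functional
\[
\zeta\longmapsto\E\int_0^T\!\!\int_\cO\ba(x,\zeta)\cdot\nabla P\,dx\,dt .
\]
This functional is continuously Fr\'echet differentiable on $L^2$, although the
operator $\zeta\mapsto\ba(\cdot,\zeta)$ in general is not. Thus only the size of
the perturbation of the state matters, and one energy inequality gives it. No
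variational equation or limit of difference quotients of states is needed. The
conclusion is also stronger: we obtain the global form \eqref{global} of the
maximum principle, which appears in \cite{BonZal18} only for a convex
Hamiltonian.

The ingredients are classical. Proving the maximum principle from a formula for
the increment of the cost is Rozonoer's method \cite{Roz59} for ordinary
differential equations. Hamiltonian expansions of the cost are also used for
semilinear parabolic equations \cite{RayZid99} and for stochastic systems
\cite{MouYon07,MenTan14}. The product rule from which we start serves in
\cite{BonZal18} to prove sufficiency, in the manner of Mangasarian \cite{Man66}.
An energy estimate with an $L^1$ norm in time, and the device of testing a
Taylor remainder against a fixed process, both occur in the proof of
\cite[Proposition 3.4]{CFVZ25}, where they justify the linearization. Our
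contribution is to show that, under exactly the hypotheses of \cite{BonZal18},
these ingredients make the linearization unnecessary.

Section 2 contains the hypotheses and the standard tools. In section 3 we recall
the adjoint equation, expand the cost, and deduce the necessary and the
sufficient conditions. The proof of the main theorem consists of sections 3.2
and 3.3. No result of \cite{BonZal18} is used. The existence of optimal controls
\cite[section 4]{BonZal18} is a separate question, which we do not consider.

\section{Preliminaries}

Let $H:=L^2(\cO)\times L^2(\Gamma)$. Let $V$ be the space of pairs
$\by=(y,\bar y)$ in which $y\in H^1(\cO)$ and $\bar y$ is the trace of $y$, with
the norm
\[
\|\by\|_V^2:=\|\nabla y\|_{L^2(\cO)}^2+\|\bar y\|_{L^2(\Gamma)}^2 .
\]
This norm is equivalent to that of $H^1(\cO)$, and $V\subseteq H\subseteq V^*$
is a Gelfand triple. We write $\ip{\cdot}{\cdot}$ for both the duality and the
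inner product of $H$. The filtration $\mathbb F=(\mathcal F_t)$ is the augmented
filtration of $W:=(w,\tilde w)$. For a separable Hilbert space $K$, we denote by
$\LF(K)$ the space of progressively measurable elements of
$L^2(\Omega\times[0,T];K)$. The space of Hilbert--Schmidt operators on $H$ is
$L_2(H)$.

A \emph{control} is a $U$-valued element of $\LF(L^2(\Gamma;\R^m))$. The set
$\cU$ of controls carries the $L^2$ distance, and a control is \emph{optimal} if
it minimizes $J$ on $\cU$. As usual, elements of $\LF(L^2(\Gamma))$ are regarded
as functions of $(\omega,t,\xi)$, measurable for the product of the progressive
$\sigma$-field and the Borel $\sigma$-field of $\Gamma$.

The following hypotheses, in force throughout, are those of \cite{BonZal18},
regrouped. The function $\ba:\cO\times\R^n\to\R^n$, the real functions
$\ell,\psi$ on $\cO\times\R$, $\bar\psi$ on $\Gamma\times\R$, and
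$\gamma,\bar\ell$ on $\Gamma\times\R\times U$ are measurable in the space
variable and, for almost every value of it, $C^1$ in the other variables. There
are constants $c,\delta>0$ and positive functions $\rho\in L^2(\cO)$,
$\tilde\rho\in L^2(\Gamma)$ such that, for almost all $x,\xi$ and all values of
the other variables:

\begin{description}
\item[(A)] $|\ba|\le c(\rho+|\zeta|)$, \ $|D_\zeta\ba|\le c$, \ and \
$(\ba(x,\zeta)-\ba(x,\zeta'))\cdot(\zeta-\zeta')\ge\delta|\zeta-\zeta'|^2$;

\item[(B)] $B:=\operatorname{diag}(b,\tilde b)$ belongs to $L_2(H)$;

\item[(C)] $|\gamma|\le c(\tilde\rho+|\bar y|+|u|)$ \ and \
$\delta\le D_{\bar y}\gamma\le c$;

\item[(F)] $|\psi|\le c(\rho^2+|y|^2)$, \ $|D_y\psi|\le c(\rho+|y|)$,\\
$|\bar\psi|\le c(\tilde\rho^2+|\bar y|^2)$, \
$|D_{\bar y}\bar\psi|\le c(\tilde\rho+|\bar y|)$;

\item[(L)] $|\ell|\le c(\rho^2+|y|^2)$, \ $|D_y\ell|\le c(\rho+|y|)$,\\
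$|\bar\ell|\le c(\tilde\rho^2+|\bar y|^2+|u|^2)$, \
$|D_{\bar y}\bar\ell|\le c(\tilde\rho+|\bar y|+|u|)$;

\item[(U)] $|D_u\gamma|\le c(\tilde\rho+|\bar y|)$ \ and \
$|D_u\bar\ell|\le c(\tilde\rho+|\bar y|+|u|)$.
\end{description}

We use It\^o's formula for the square of the norm
\cite[Theorem 4.2.5]{PreRoc07}, polarized and in expectation. (The stochastic
integrals have mean zero by the Burkholder--Davis--Gundy inequality.)

\begin{theorem}\label{ito}
Let $\bX(0)\in H$, $F\in\LF(V^*)$ and $G\in\LF(L_2(H))$. Suppose that
$\bX(t)=\bX(0)+\int_0^tF\,ds+\int_0^tG\,dW$ agrees a.e.\ with an element of
$\LF(V)$. Then $\bX$ is continuous and adapted in $H$, and
$\E\sup_t\|\bX(t)\|_H^2<\infty$. For two such processes and $t\in[0,T]$,
\[
\E\ip{\bX(t)}{\bX'(t)}=\ip{\bX(0)}{\bX'(0)}
+\E\int_0^t\big[\ip{F}{\bX'}+\ip{F'}{\bX}+\ip{G}{G'}_{L_2(H)}\big]ds .
\]
\end{theorem}

Define $A:V\times L^2(\Gamma;U)\to V^*$ by
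\[
\ip{A(\by,u)}{\bz}:=-\int_\cO\ba(x,\nabla y)\cdot\nabla z\,dx
-\int_\Gamma\gamma(\xi,\bar y,u)\bar z\,d\xi .
\]
For an initial state $\by_0\in H$, the meaning of \eqref{state0} is
\begin{equation}\label{state}
\bY(t)=\by_0+\int_0^tA(\bY(s),u(s))\,ds+\int_0^tB\,dW(s).
\end{equation}
By (A) and (C), the map $A(\cdot,u)$ is Lipschitz uniformly in $u$, we have
$A(0,u(\cdot))\in\LF(V^*)$ for every control, and
\begin{equation}\label{mono}
\ip{A(\by+\bz,u)-A(\by,u)}{\bz}\le-\delta\|\bz\|_V^2 .
\end{equation}
For a progressively measurable drift with these three properties and
$B\in L_2(H)$, the basic theorem on monotone equations
\cite[Theorem 4.2.4]{PreRoc07} gives a unique solution of \eqref{state} in the
class of processes of Theorem \ref{ito}. We denote it by
$\bY^u=(Y^u,\bar Y^u)$. Writing $L$ and $\Psi$ for the two brackets in
\eqref{cost0}, we have
\[
J(u)=\E\int_0^TL(\bY^u,u)\,dt+\E\,\Psi(\bY^u(T)),
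\]
which is finite by (F) and (L). The gradient of $\Psi$ in $H$ is
$D\Psi(\by)=(D_y\psi(\cdot,y),D_{\bar y}\bar\psi(\cdot,\bar y))$.

We also recall the continuity of superposition operators \cite{Kra64}.

\begin{lemma}\label{nem}
Let $S$ be a finite measure space and $K\subseteq\R^j$ a closed set. Let
$f:S\times K\to\R^k$ be measurable in $s\in S$ and, for a.e.\ $s$, continuous in
$z\in K$, with $|f(s,z)|\le\kappa(s)+C|z|$ for some $\kappa\in L^2(S)$. Then
$X\mapsto f(\cdot,X)$ is continuous from $L^2(S;K)$ to $L^2(S;\R^k)$.
\end{lemma}

\begin{proof}
If $X_N\to X$ in $L^2$, every subsequence has a further subsequence which
converges a.e.\ and is dominated by a function in $L^2$. Along the latter,
$f(\cdot,X_N)\to f(\cdot,X)$ in $L^2$ by dominated convergence.
\end{proof}

\section{Maximum principle}

\subsection{The adjoint equation}

Set
\[
h(\xi,\bar y,u,\bar p):=\bar\ell(\xi,\bar y,u)-\bar p\,\gamma(\xi,\bar y,u).
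\]
For $\by,\bp\in V$ and $u\in L^2(\Gamma;U)$, the \emph{Hamiltonian} is
\begin{align*}
\cH(\by,u,\bp)&:=\ip{A(\by,u)}{\bp}+L(\by,u)\\
&\phantom{:}=\int_\cO[\ell(x,y)-\ba(x,\nabla y)\cdot\nabla p]\,dx
+\int_\Gamma h(\xi,\bar y,u,\bar p)\,d\xi .
\end{align*}
(The Hamiltonian of \cite{BonZal18} has one more term, which does not depend on
$(\by,u)$ and plays no role.) Its derivative
$D_\by\cH=(D_\by A)^*\bp+D_\by L\in V^*$ is given by
\begin{align}
\ip{D_\by\cH(\by,u,\bp)}{\bz}
={}&\int_\cO\big[D_y\ell(x,y)\,z
   -\big(D_\zeta\ba(x,\nabla y)^{\top}\nabla p\big)\cdot\nabla z\big]dx
   \label{DH}\\
&+\int_\Gamma D_{\bar y}h(\xi,\bar y,u,\bar p)\,\bar z\,d\xi .\notag
\end{align}
The \emph{adjoint equation} of a control $u$ is the linear backward equation
\begin{equation}\label{adjoint}
\bP(t)=D\Psi(\bY^u(T))+\int_t^TD_\by\cH(\bY^u,u,\bP)\,ds-\int_t^TQ\,dW .
\end{equation}
Its solvability is standard (see \cite{Ben83}), and in \cite{BonZal18,CFVZ25} it
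is deduced from general theorems. For completeness we include the usual Galerkin
argument.

\begin{theorem}\label{thadj}
Given a control $u$, equation \eqref{adjoint} has exactly one solution
$(\bP^u,Q^u)\in\LF(V)\times\LF(L_2(H))$ with $\bP^u=(P^u,\bar P^u)$ continuous
and adapted in $H$.
\end{theorem}

\begin{proof}
The terminal value $\eta$ lies in $L^2(\Omega,\mathcal F_T;H)$. The generator
has the form $\Lambda(t)\bp+g(t)$ with $g\in\LF(H)$. By (A) and (C), the
operators $\Lambda(t):V\to V^*$ are uniformly bounded and
$\ip{\Lambda\bp}{\bp}\le-\delta\|\bp\|_V^2$. Hence Theorem \ref{ito} gives, for
any solution,
\begin{equation}\label{apriori}
\|\bP(0)\|_H^2+\E\int_0^T\big[\delta\|\bP\|_V^2+\|Q\|_{L_2(H)}^2\big]dt
\le\E\|\eta\|_H^2+\delta^{-1}\|g\|_{\LF(V^*)}^2 .
\end{equation}
Uniqueness follows by linearity.

Take an orthonormal basis $(e_k)$ of $H$ which spans a dense subspace of $V$,
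and let $\Pi_N:=\sum_{k\le N}\ip{\cdot}{e_k}e_k$. The data $\Pi_N\Lambda$,
$\Pi_Ng$, $\Pi_N\eta$ define a backward equation in the finite-dimensional space
$\Pi_NH$, with uniformly Lipschitz generator and square integrable data. Such an
equation has a square integrable adapted solution $(\bP_N,Q_N)$
\cite{ParPen90,HuPen91}. This solution also satisfies \eqref{apriori}, so a
subsequence of $(\bP_N(0),\bP_N,Q_N)$ has a weak limit $(\bp_0,\bP,Q)$. Put
\[
\bX(t):=\bp_0-\int_0^t(\Lambda\bP+g)\,ds+\int_0^tQ\,dW .
\]
Bounded linear maps preserve weak convergence, so
$\ip{\bP_N}{e_k}\rightharpoonup\ip{\bX}{e_k}$ in $L^2(\Omega\times[0,T])$ and,
at time $T$, in $L^2(\Omega)$. Thus $\bX=\bP$ a.e.\ and $\bX(T)=\eta$. By
Theorem \ref{ito}, $(\bX,Q)$ is the required solution.
\end{proof}

\subsection{The increment of the cost}

Fix a control $u$ and write $\bY:=\bY^u$, $\bP:=\bP^u$. From now on the last
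argument of $\cH$ is always $\bP(t)$, and we omit it. For another control $v$,
let $\bZ:=\bY^v-\bY$. The noise cancels, so
\[
d\bZ=[A(\bY+\bZ,v)-A(\bY,u)]\,dt,\qquad\bZ(0)=0 .
\]
Theorem \ref{ito}, applied to $\bP$ and $\bZ$, gives
\[
\E\ip{D\Psi(\bY(T))}{\bZ(T)}
=\E\int_0^T\big[\ip{A(\bY+\bZ,v)-A(\bY,u)}{\bP}
-\ip{D_\by\cH(\bY,u)}{\bZ}\big]dt .
\]
Adding the right-hand side to $J(v)-J(u)$ and subtracting the left-hand side, we
get the exact formula
\begin{align}
J(v)-J(u)={}&\E\int_0^T\big[\cH(\bY+\bZ,v)-\cH(\bY,u)
   -\ip{D_\by\cH(\bY,u)}{\bZ}\big]dt\label{increment}\\
&+\E\big[\Psi(\bY(T)+\bZ(T))-\Psi(\bY(T))-\ip{D\Psi(\bY(T))}{\bZ(T)}\big].
\notag
\end{align}
We now show that $\bZ$ can be deleted from \eqref{increment}, with an error that
is small compared with
\[
\sigma(v):=\int_0^T\big\|\gamma(\cdot,\bar Y(t),v(t))
-\gamma(\cdot,\bar Y(t),u(t))\big\|_{L^2(\Omega\times\Gamma)}\,dt .
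\]

\begin{proposition}\label{expansion}
As $v\to u$ in $\cU$,
\begin{equation}\label{exp}
J(v)-J(u)=\E\int_0^T\!\!\int_\Gamma
\big[h(\xi,\bar Y,v,\bar P)-h(\xi,\bar Y,u,\bar P)\big]d\xi\,dt+o(\sigma(v)).
\end{equation}
\end{proposition}

\begin{proof}
Let $M:=\sup_t\|\bZ(t)\|_{L^2(\Omega;H)}<\infty$. By Theorem \ref{ito},
\eqref{mono} and the Cauchy--Schwarz inequality on $\Omega\times\Gamma$,
\[
\E\|\bZ(t)\|_H^2+2\delta\,\E\int_0^t\|\bZ\|_V^2\,ds
\le2\,\E\int_0^t\ip{A(\bY,v)-A(\bY,u)}{\bZ}ds\le2M\sigma(v).
\]
Taking the supremum over $t$ gives $M\le2\sigma(v)$, and therefore
\begin{equation}\label{energy}
\|\bZ(T)\|_{L^2(\Omega;H)}\le2\sigma(v),\qquad
\|\bZ\|_{\LF(V)}\le\sqrt{2/\delta}\;\sigma(v).
\end{equation}
Note that $\sigma(v)\to0$ as $v\to u$, by (C) and Lemma \ref{nem}.

The integral in \eqref{exp} equals $\E\int_0^T[\cH(\bY,v)-\cH(\bY,u)]\,dt$. When
we subtract it from \eqref{increment}, the fundamental theorem of calculus
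leaves $\int_0^1R_\lambda\,d\lambda$, where
\begin{align*}
R_\lambda:={}&\E\int_0^T
   \ip{D_\by\cH(\bY+\lambda\bZ,v)-D_\by\cH(\bY,u)}{\bZ}dt\\
&+\E\ip{D\Psi(\bY(T)+\lambda\bZ(T))-D\Psi(\bY(T))}{\bZ(T)} .
\end{align*}
For $\bp=\bP$, the coefficients of $z$, $\nabla z$ and $\bar z$ in \eqref{DH}
are continuous in $(y,\nabla y,\bar y,u)$. They are bounded, respectively, by
\[
c(\rho+|y|),\qquad c|\nabla P|,\qquad c(\tilde\rho+|\bar P|+|\bar y|+|u|),
\]
where $\nabla P$ and $\bar P$ are fixed square integrable functions. Lemma
\ref{nem}, on $\Omega\times[0,T]\times\cO$ and on
$\Omega\times[0,T]\times\Gamma$, therefore shows that
\[
D_\by\cH:\LF(V)\times\cU\to\LF(V^*)
\]
is continuous. In the same way, (F) makes $D\Psi$ continuous from
$L^2(\Omega;H)$ to itself. So, by \eqref{energy}, in each pairing in $R_\lambda$
the first factor tends to $0$ in norm, uniformly in $\lambda\in[0,1]$, while the
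second has norm $O(\sigma(v))$.
\end{proof}

\subsection{Necessary conditions of optimality}

\begin{theorem}\label{main}
Suppose that the hypotheses of section 2 hold and that the control $u^*$ is
optimal. Write $\bar Y:=\bar Y^{u^*}$ and $\bar P:=\bar P^{u^*}$. Then, for
almost every $(\omega,t,\xi)$,
\begin{equation}\label{global}
h(\xi,\bar Y,u^*,\bar P)\le h(\xi,\bar Y,\alpha,\bar P)
\quad\text{for all }\alpha\in U,
\end{equation}
and in particular
\begin{equation}\label{local}
\big[\bar P\,D_u\gamma(\xi,\bar Y,u^*)-D_u\bar\ell(\xi,\bar Y,u^*)\big]
\cdot(\alpha-u^*)\le0\quad\text{for all }\alpha\in U .
\end{equation}
\end{theorem}

\noindent\textit{Remark.} Inequality \eqref{local} is
\cite[Theorem 3.3]{BonZal18}. The proof of \eqref{global} uses neither (U), nor
derivatives in $u$, nor the convexity of $U$. With the other hypotheses
unchanged, it applies to any nonempty closed $U\subseteq\R^m$, provided that
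$\gamma$, $\bar\ell$ and their derivatives in $\bar y$ are continuous in
$(\bar y,u)$.

\begin{proof}
Fix $\alpha\in U$ and put
$\Delta:=h(\xi,\bar Y,u^*,\bar P)-h(\xi,\bar Y,\alpha,\bar P)$. By (C) and (L),
the functions
\[
\mu(t):=\E\int_\Gamma\Delta^+(t,\xi)\,d\xi,\qquad
k(t):=\big\|\gamma(\cdot,\bar Y(t),\alpha)
-\gamma(\cdot,\bar Y(t),u^*(t))\big\|_{L^2(\Omega\times\Gamma)}
\]
are integrable on $[0,T]$. Let $\tau\in(0,T)$ be a Lebesgue point of both, and
for $0<\varepsilon<T-\tau$ define
\[
v_\varepsilon(t,\xi):=
\begin{cases}
\alpha & \text{if }\tau\le t\le\tau+\varepsilon\text{ and }\Delta(t,\xi)>0,\\
u^*(t,\xi) & \text{otherwise.}
\end{cases}
\]
This is a control, because $\bar Y$, $\bar P$ and $u^*$ are progressively
measurable. As $\varepsilon\to0$, we have $v_\varepsilon\to u^*$ in $\cU$ and
$\sigma(v_\varepsilon)\le\int_\tau^{\tau+\varepsilon}k\,dt=O(\varepsilon)$.
Proposition \ref{expansion} gives
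\[
0\le J(v_\varepsilon)-J(u^*)
=-\int_\tau^{\tau+\varepsilon}\mu(t)\,dt+o(\varepsilon)
=-\varepsilon\mu(\tau)+o(\varepsilon).
\]
Hence $\mu(\tau)=0$ for almost every $\tau$, that is, $\Delta\le0$ a.e.

Let $\alpha$ run through a countable dense subset of $U$. Since $h$ is
continuous in the control, we obtain \eqref{global} outside a single null set.
At each remaining point, and for each $\alpha\in U$, the function
$\theta\mapsto h(\xi,\bar Y,u^*+\theta(\alpha-u^*),\bar P)$ on $[0,1]$ is
smallest at $0$. Its derivative at $0$ is thus nonnegative, which is
\eqref{local}.
\end{proof}

\noindent\textbf{Example.} Let $U=\R$ and
$\gamma(\xi,\bar y,u)=(2+\sin u)\bar y$, and let $\bar\ell$ be independent of
$u$. This $\gamma$ satisfies (C) and (U), although $D_u\gamma$ is unbounded. On
the set where $\bar P\bar Y\ne0$, condition \eqref{local} says only that
$\cos u^*=0$. Condition \eqref{global} also determines the sign:
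$\sin u^*=\operatorname{sgn}(\bar P\bar Y)$.

\subsection{Sufficient conditions of optimality}

Formula \eqref{increment} also yields the converse statement
\cite[Theorem 3.4]{BonZal18}.

\begin{theorem}\label{suff}
Suppose that the hypotheses of section 2 hold and that $\Psi$ is convex. Let
$u^*$ be a control for which \eqref{local} holds a.e.\ and
$\cH(\cdot,\cdot,\bP^{u^*}(t))$ is convex on $V\times L^2(\Gamma;U)$ for almost
every $(\omega,t)$. Then $u^*$ is optimal.
\end{theorem}

\begin{proof}
Take $u=u^*$ in \eqref{increment}. The terminal term is nonnegative, since
$\Psi$ is convex. It remains to show that, for almost every fixed $(\omega,t)$,
\begin{equation}\label{subgrad}
\cH(\bY+\bz,v)-\cH(\bY,u^*)\ge\ip{D_\by\cH(\bY,u^*)}{\bz}
\quad\text{for all }\bz\in V,\ v\in L^2(\Gamma;U).
\end{equation}
Suppose first that $v-u^*$ is bounded on $\Gamma$. The function
$\varphi(\theta):=\cH(\bY+\theta\bz,u^*+\theta(v-u^*))$ is convex on $[0,1]$. By
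(A), (C), (L) and (U), it can be differentiated under the integral signs, so
\[
\varphi(1)-\varphi(0)\ge\varphi'(0)
=\ip{D_\by\cH(\bY,u^*)}{\bz}
+\int_\Gamma D_uh(\xi,\bar Y,u^*,\bar P)\cdot(v-u^*)\,d\xi .
\]
The last integral is nonnegative by \eqref{local}, which proves
\eqref{subgrad} in this case. For general $v$, apply this case to the function
equal to $v$ on $\{|v-u^*|\le N\}$ and to $u^*$ elsewhere, and let $N\to\infty$
by dominated convergence.
\end{proof}

\end{document}
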